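# A Short Convergence Proof for the Tabular Separate Value Functions Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Separate Value Functions (SVF) algorithm of Perkins and Precup learns one option-value function for each of several tasks, without being told which task it is solving. We give a short proof of their theorem that each value function converges with probability 1 to the optimal values of its task. We assume finite tasks, lookup tables, exact beliefs, terminating options with finite reward variance, and Robbins–Monro learning rates, with each state-option pair receiving an infinite total rate in each task.

One argument handles both primitive actions and temporally extended options. It covers all discounted tasks, and all undiscounted tasks whose Bellman equation has a unique solution. The only limit theorem of probability that it needs is the convergence of $L^2$-bounded martingales.

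## 1 Introduction

An agent that is unsure of its situation can share each Q-learning update among the possibilities, in proportion to its beliefs (Chrisman, 1992; Littman, Cassandra & Kaelbling, 1995). Perkins and Precup (1999) applied this idea to an agent that faces a hidden task, redrawn in each episode, and acts through options (Sutton, Precup & Singh, 1999). Their SVF algorithm keeps one table per task. Their theorem says that every table converges to the right values if every pair is experienced infinitely often in every task.

Their proof, the only one we know, is written out for primitive actions. It bounds the expected update by summing over tasks and partial trajectories, and then invokes Theorem 1 of Jaakkola, Jordan and Singh (1994). That theorem needs a fixed contraction factor below 1. With discount $\gamma$ and current belief $b$, the expected SVF update has factor $1-(1-\gamma)b$, which can be arbitrarily close to 1. Moving $b$ into the learning rate repairs the factor, but divides the noise by $b$.

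Even with a single task, the known proofs have several stages. They use an auxiliary action-replay process (Watkins & Dayan, 1992; Regehr & Ayoub, 2021), a rescaling argument (Jaakkola et al., 1994), or a bound on the iterates followed by a separate convergence argument (Tsitsiklis, 1994; see also Belomestny et al., 2026). For undiscounted tasks in which some policies never finish, boundedness is itself a substantial theorem (Yu & Bertsekas, 2013).

Our proof needs none of these stages and no sum over trajectories. We compare the learned table with a fixed table that the Bellman operator strictly lowers. After a vanishing correction for noise, the largest excess of the learned table over the fixed one eventually stops increasing, and it cannot settle at a positive value. This gives boundedness and convergence together.

Several ingredients are borrowed. The insight that beliefs correct the sampling distribution is Perkins and Precup's. Measuring the noise at a fixed table follows Szepesvári and Littman (1999) and Wainwright (2019), and monotone upper and lower bounds go back to Tsitsiklis (1994). Correcting an iterate by the tail of its noise series is a standard device (Kushner & Yin, 2003), as is shifting all rewards by a constant (Bertsekas & Tsitsiklis, 1991). The truncation in Step 1 is the usual one for the conditional Borel–Cantelli lemma. Our contribution is the comparison argument that combines them.

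Section 2 fixes the model. Section 3 states the algorithm and proves the theorem. Section 4 discusses the assumptions, including the learning rate conditions that the original statement leaves implicit.

## 2 Problem Definition

The tasks are finitely many finite episodic MDPs with common states and actions. Each episode begins with a fresh draw of a task from a known distribution $P_{\mathcal T}$, and with a start state drawn independently of the task. The agent sees states and rewards, but not the task. We count the end-of-episode signal as part of the observed next state.

There are finitely many options, and at least one is available in each nonabsorbing state. Each option takes at least one step and stops with probability 1, and the discounted reward it collects has finite variance. The discount factor is $\gamma\in[0,1]$.

Let $t=0,1,\ldots$ count option executions across all episodes. We write:

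- $I_t$ for the current task;
- $x_t=(s_t,o_t)$ for the current state and the chosen option;
- $\alpha_t\in[0,1]$ for the learning rate, chosen before the option runs;
- $\mathcal F_t$ for the agent's history up to and including these choices;
- $Y_t$ for the record of states, actions and rewards seen while the option runs.

The agent's choices may depend in any way on its history and on its own randomization.

Beliefs are reset to $P_{\mathcal T}$ at the start of each episode. After each step, the belief in each task is multiplied by that task's probability of the observed transition, and the beliefs are renormalized. As in Perkins and Precup (1999), rewards either carry no further information about the task or have their likelihood included. This is exactly Bayes' rule, because the agent's own choice probabilities cancel and earlier episodes are independent of the present task.

From now on we fix one task $i$ and drop it from the notation where possible. The belief in this task once option $o_t$ has finished is

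$$B_t=\Pr\{I_t=i\mid \mathcal F_t,Y_t\}. \tag{1}$$

### 2.1 Tables and Backups

Let $X$ be the set of pairs $(s,o)$ such that $s$ is nonabsorbing in task $i$ and $o$ is available in $s$. A *table* is a real function on $X$. Inequalities between tables hold entrywise, and $\|\cdot\|$ is the max norm.

If a record $Y$ has discounted reward $r$, duration $k$ and final state $s'$, the backup of a table $Q$ is

$$h(Q,Y)=r+\gamma^k\max_{o}Q(s',o),$$

where the maximum is read as $0$ if $s'$ is absorbing in task $i$. Let $E_x$ denote expectation over the record obtained by executing $x$ in task $i$. The Bellman operator of the task is $HQ(x)=E_x\,h(Q,Y)$.

Write $[D]=\max\{0,\max_x D(x)\}$. For all tables $Q,U$ and every record $Y$,

$$h(Q,Y)-h(U,Y)\le [Q-U]. \tag{2}$$

In particular, $H$ is monotone and $\|HQ-HU\|\le\|Q-U\|$.

The optimal option-value function $Q^*$ is defined by the Bellman equation $Q^*=HQ^*$. If $\gamma<1$, then $H$ is a contraction and this equation has exactly one solution. If $\gamma=1$, we assume that it has exactly one.

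## 3 The Algorithm and Its Convergence

SVF performs an SMDP Q-learning backup with the learning rate multiplied by the posterior belief:

$$Q_{t+1}(x)=Q_t(x)+a_t(x)\big(h(Q_t,Y_t)-Q_t(x)\big),\qquad a_t(x)=\alpha_tB_t\,\mathbf 1\{x_t=x\}. \tag{3}$$

**Theorem.** *In the setting of section 2, suppose that the Bellman equation of task $i$ has a unique solution $Q^*$, and that with probability 1 every $x\in X$ satisfies*

$$\sum_{t:\;x_t=x,\;I_t=i}\alpha_t=\infty,\qquad \sum_{t:\;x_t=x}\alpha_t^2B_t<\infty. \tag{4}$$

*Then $Q_t\to Q^*$ with probability 1, from any initial table.*

The first condition is the usual quantitative form of "infinitely often in task $i$". The second follows from the usual requirement that $\sum_{t:\,x_t=x}\alpha_t^2<\infty$. If the hypotheses hold for every task, then all the SVF tables converge.

**Proof:** Step 1 contains all the probability. Step 2 compares $Q_t$ with a fixed table along one sample path. Step 3 chooses such tables on both sides of $Q^*$.

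**Step 1. The weights have infinite sum, and the weighted noise series converges.**

Fix $x\in X$. By (1), we may replace $B_t$ by $\mathbf 1\{I_t=i\}$ when averaging. Given $\mathcal F_t$ and $I_t=i$, the record is generated by task $i$. So on the event $\{x_t=x\}$, for any nonnegative or $E_x$-integrable function $g$,

$$E\{B_t\,g(Y_t)\mid\mathcal F_t\}=E\{\mathbf 1\{I_t=i\}\,g(Y_t)\mid\mathcal F_t\}=E\{B_t\mid\mathcal F_t\}\;E_x\,g(Y). \tag{5}$$

Let $c_t\in[0,1]$ be determined by $\mathcal F_t$ and vanish unless $x_t=x$. Let $g$ satisfy $E_x\,g=0$ and $E_x\,g^2=\sigma^2<\infty$. We claim that, with probability 1:

- (a) if $\sum_t c_tB_t<\infty$, then $\sum_t c_t\mathbf 1\{I_t=i\}<\infty$;
- (b) if $\sum_t c_t^2B_t<\infty$, then $\sum_t c_tB_t\,g(Y_t)$ converges.

Take $p=1$ for (a) and $p=2$ for (b). For a positive integer $K$, let $G_t$ be the indicator of $\sum_{u<t}c_u^pB_u\le K$. Then $G_t$ is determined by $\mathcal F_t$, and $\sum_tG_tc_t^pB_t\le K+1$. On a path where the premise holds, all the $G_t$ equal 1 once $K$ is large. It therefore suffices to show, for each $K$, that the series in the conclusion converges with probability 1 when $G_t$ is inserted.

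For (a), equation (5) gives

$$E\sum_tG_tc_t\mathbf 1\{I_t=i\}=E\sum_tG_tc_tB_t\le K+1.$$

For (b), equation (5) shows that $Z_t=G_tc_tB_t\,g(Y_t)$ has mean zero given $\mathcal F_t$. Since $B_t^2\le B_t$, it also gives

$$\sum_tE Z_t^2\le\sigma^2\,E\sum_tG_tc_t^2B_t\le\sigma^2(K+1).$$

A series of martingale differences with $\sum_t EZ_t^2<\infty$ converges with probability 1 (Williams, 1991, section 12.1). This proves the claim.

Now fix a table $U$, and take $c_t=\alpha_t\mathbf 1\{x_t=x\}$ and $g=h(U,\cdot)-HU(x)$. By (4), with probability 1, for every $x$,

$$\sum_ta_t(x)=\infty\qquad\text{and}\qquad\sum_ta_t(x)\big(h(U,Y_t)-HU(x)\big)\ \text{ converges}. \tag{6}$$

The rest of the proof uses (4) only through (6).

**Step 2. If $HU<U$ in every entry, then $\limsup_t Q_t\le U$ with probability 1. If $HU>U$ in every entry, then $\liminf_t Q_t\ge U$ with probability 1.**

In the first case, choose $\epsilon>0$ with $HU\le U-3\epsilon$, and fix a path on which (6) holds. Let

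$$R_t(x)=\sum_{u\ge t}a_u(x)\big(h(U,Y_u)-HU(x)\big),\qquad D_t=Q_t-U+R_t,\qquad M_t=[D_t].$$

The tails $R_t$ tend to 0, so we consider only times late enough that $\|R_t\|\le\epsilon$. Substituting (3) gives the identity

$$D_{t+1}(x)=(1-a_t(x))D_t(x)+a_t(x)\Big(\underbrace{h(Q_t,Y_t)-h(U,Y_t)}_{\le\, M_t+\epsilon}+\underbrace{R_t(x)}_{\le\,\epsilon}+\underbrace{HU(x)-U(x)}_{\le\,-3\epsilon}\Big). \tag{7}$$

The first bound is (2), since $Q_t-U=D_t-R_t$. Hence

$$D_{t+1}(x)\le(1-a_t(x))\,D_t(x)+a_t(x)\,(M_t-\epsilon). \tag{8}$$

The right side is at most $M_t$. So $M_t$ is nonincreasing and has a limit $M\ge0$.

Fix a late time $m$. For $t\ge m$ we may replace $M_t$ by $M_m$ in (8). Iterating gives

$$D_t(x)\le M_m-\epsilon+\epsilon\prod_{u=m}^{t-1}(1-a_u(x)).$$

The product tends to 0 because $\sum_u a_u(x)=\infty$. As $X$ is finite, $M\le\max\{0,M_m-\epsilon\}$. Letting $m\to\infty$ gives $M\le\max\{0,M-\epsilon\}$, so $M=0$. Thus $Q_t-U\le M_t+\|R_t\|\to0$.

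In the second case, choose $\epsilon>0$ with $HU\ge U+3\epsilon$, multiply (7) by $-1$, and put $M_t=[-D_t]$. The same three bounds hold, the first by (2) with the tables exchanged. So the argument applies to $-D_t$.

**Step 3. Tables of both kinds exist arbitrarily close to $Q^*$.**

If $\gamma<1$, take $U=Q^*\pm\delta$ with $\delta>0$. Since every option lasts at least one step,

$$H(Q^*+\delta)\le Q^*+\gamma\delta<Q^*+\delta,\qquad H(Q^*-\delta)\ge Q^*-\gamma\delta>Q^*-\delta.$$

Step 2, applied with $\delta=1,\frac12,\frac13,\ldots$, proves the theorem for discounted tasks.

If $\gamma=1$, let $C$ be the cube $\{Q:\|Q-Q^*\|\le1\}$, which $H$ maps into itself. Let $\Pi$ clip each entry of a table so that the result lies in $C$. For real $\delta$, the map $Q\mapsto\Pi(HQ+\delta)$ is monotone and continuous on $C$. Its iterates from the lowest corner of $C$ therefore increase to a fixed point $U_\delta$.

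Since $HU_\delta\in C$, we have $\|U_\delta-HU_\delta\|\le|\delta|$. Every limit point of $U_\delta$ as $\delta\to0$ thus solves the Bellman equation. By uniqueness and compactness, $U_\delta\to Q^*$.

For small $|\delta|$, then, $U_\delta$ lies in the interior of $C$. No entry is clipped, and so $HU_\delta=U_\delta-\delta$. For each small $\delta>0$, Step 2 gives

$$U_{-\delta}\le\liminf_tQ_t\le\limsup_tQ_t\le U_\delta$$

with probability 1. Let $\delta\to0$ along a sequence. q.e.d.

## 4 The Assumptions

### 4.1 Learning Rates

The original statement mentions only infinitely many visits, and leaves the learning rate conditions to the theorem it cites. Some condition is needed, since a constant rate can fail to converge even on one task. The following schedule, which the agent can compute, makes infinitely many visits sufficient.

**Corollary.** *In the setting of section 2, with a unique solution $Q^*$, let*

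$$\alpha_t=\Big(1+\sum_{u<t:\;x_u=x_t}B_u\Big)^{-1}.$$

*If with probability 1 every pair in $X$ is experienced infinitely often in task $i$, then $Q_t\to Q^*$ with probability 1.*

**Proof:** Fix $x$. Let $w_1,w_2,\ldots$ be the values of $B_t$ at the visits to $x$, and let $S_m=1+w_1+\cdots+w_m$. The rate at the $m$th visit is $1/S_{m-1}$. Claim (a) with $c_t=\mathbf 1\{x_t=x\}$ gives $S_m\to\infty$. Using $S_m\le2S_{m-1}$ for the second sum,

$$\sum_m\frac{w_m}{S_{m-1}}\ge\sum_m\log\frac{S_m}{S_{m-1}}=\infty,\qquad \sum_m\frac{w_m}{S_{m-1}^2}\le2\sum_m\Big(\frac1{S_{m-1}}-\frac1{S_m}\Big)\le2.$$

The first sum is $\sum_ta_t(x)$, and the second is the premise of claim (b). So (6) holds, and Steps 2 and 3 apply. q.e.d.

### 4.2 Undiscounted Tasks

Uniqueness holds in the standard undiscounted episodic model. Suppose that some stationary policy over options ends the episode with probability 1 from every state. Suppose also that every stationary policy that fails to do so has return $-\infty$ from some state. Then the Bellman equation has exactly one solution, and it is the optimal value function (Bertsekas & Tsitsiklis, 1991, applied with the options as actions).

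This includes tasks in which every policy finishes. It also includes finite minimum-time tasks, with reward $-1$ per step, in which the options can reach the goal from every state. We cite this result only to show when the hypothesis holds; the proof does not use it.

Uniqueness cannot simply be dropped. With one deterministic task and deterministic options, the update (3) leaves every solution of the Bellman equation unchanged.

## 5 Conclusion

We have proved the SVF convergence theorem, under the assumptions of section 2 and the learning rate conditions (4), from one conditional expectation identity, the $L^2$ martingale convergence theorem and one pathwise inequality. The duration of an option plays almost no role, so options need no separate treatment. Discounting matters only in the choice of comparison tables.

With a single task, SVF is ordinary Q-learning. The argument therefore also gives a short convergence proof for Q-learning along trajectories of a stochastic shortest path problem, with no separate boundedness theorem. We have not treated updates that use outdated table entries, approximate beliefs, or function approximation.

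## References

Belomestny, D., Gasnikov, A., Gladin, E., Naumov, A., Rubtsov, A., Sapronov, Y., Tiapkin, D. & Yudin, N. (2026). Mathematical methods of reinforcement learning. arXiv:2607.06935.

Bertsekas, D. P. & Tsitsiklis, J. N. (1991). An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, *16(3)*, 580–595.

Chrisman, L. (1992). Reinforcement learning with perceptual aliasing: The perceptual distinctions approach. In *Proceedings of the Tenth National Conference on Artificial Intelligence* (pp. 183–188).

Jaakkola, T., Jordan, M. & Singh, S. (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, *6(6)*, 1185–1201.

Kushner, H. J. & Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications* (2nd ed.). Springer.

Littman, M. L., Cassandra, A. R. & Kaelbling, L. P. (1995). Learning policies for partially observable environments: Scaling up. In *Proceedings of the Twelfth International Conference on Machine Learning* (pp. 362–370).

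Perkins, T. J. & Precup, D. (1999). Using options for knowledge transfer in reinforcement learning. Technical Report 99-34, University of Massachusetts, Amherst, MA.

Regehr, M. T. & Ayoub, A. (2021). An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

Sutton, R. S., Precup, D. & Singh, S. (1999). Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, *112*, 181–211.

Szepesvári, C. & Littman, M. L. (1999). A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, *11(8)*, 2017–2060.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, *16*, 185–202.

Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

Watkins, C. J. C. H. & Dayan, P. (1992). Q-learning. *Machine Learning*, *8*, 279–292.

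Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.

Yu, H. & Bertsekas, D. P. (2013). On boundedness of Q-learning iterates for stochastic shortest path problems. *Mathematics of Operations Research*, *38(2)*, 209–227.
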